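# A sharp one-nat bound on the information lost by optimal first-order exchange between replicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replicators in a flow reactor can use exchange reactions to turn memory of the last environment into productivity. The possible gain is bounded by a mutual information, and we ask how much of this gain exchange chemistry can deliver. We treat first-order networks with constant rates and any finite number of auxiliary species, assuming that each environment selects its own winner and that each growth phase reaches steady state. The best such network falls short of the bound by at most one nat, or by at most $1+\ln2$ nats under detailed balance. Both constants are sharp: they are approached by environments that walk on graphs of large degree, where no choice of rates or auxiliary species improves them. For two environments, positive correlations can be used in full and anticorrelations cannot be used at all. Irreversible bimolecular reactions can make the loss arbitrarily small.

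## Introduction

Kelly showed that the value of side information to a gambler is a mutual information [1]. Piñero, Sowinski, Ghoshal, Frank and Kolchinsky derived an analogous law for replicators in a flow reactor [2]. In their setting, the bet is placed by exchange reactions, which interconvert the replicators while the reactor is closed. A gambler may choose any bet, but a reactor can only place the bets that its kinetics produce.

Ref. [2] gives an example where this matters. Its two-replicator model gains nothing from anticorrelated environments, because it cannot act as an inverter. The authors trace this to one-dimensional dynamics and note that more complex networks can escape the restriction. This raises a quantitative question. If the exchange network may be arbitrarily large, how much side information can still be out of its reach?

We answer this question for first-order exchange with constant rates and one winner per environment. The worst-case loss is exactly one nat, and exactly $1+\ln2$ nats under detailed balance. Simple networks meet these guarantees, and the main work is to show that elaborate ones cannot improve them. We also show that no network of this kind, even a driven one, benefits from anticorrelation between two environments.

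Our question is an approximate version of the Markov embedding problem with hidden states. Without hidden states, exact embedding has a long history [3], including recent work on reversible and substochastic matrices [4–6], and approximation in matrix norm has also been studied [7]. With hidden states and time-dependent rates, every stochastic matrix can be implemented to any accuracy [8]. The closest result for constant rates is that some maps, including the perfect bit flip, remain impossible with any number of hidden states [9]. We determine the exact worst-case size of this obstruction in relative entropy, and its exact size for every two-state target.

## Results

### Theoretical results

#### Setup

We use the model of Ref. [2], in which active (open) phases alternate with inactive (closed) ones. There are $n$ environments. Each has a unique winning replicator, and different environments have different winners, so we label both by $V=\{1,\dots,n\}$. The environment process is stationary with full-support marginal, and $p_{r,y}$ is the probability that environment $y$ is followed by environment $r$. As in Ref. [2], exchange is negligible during active phases, and each active phase ends in steady state with only its winner present.

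The set of species is any finite set $\mathcal S\supseteq V$. Species outside $V$ are *auxiliary*. They are treated as replicators that never win, possibly with zero replication rate. During an inactive phase, whose duration is our unit of time, mass concentrations obey

$$\frac{dx_j}{dt}=\sum_{i\in\mathcal S}x_iK_{ij}. \tag{1}$$

Here $K$ has nonnegative off-diagonal entries and zero row sums, and the reactant takes no part. We call $K$ a *first-order network*. It obeys *detailed balance* if $b_iK_{ij}=b_jK_{ji}$ for some positive distribution $b$. Other networks require a source of driving.

Let $P_t=e^{tK}$. After environment $y$, the next active phase begins with a fraction $q_{r|y}=P_1(y,r)$ of the mass on species $r$. This is the network's strategy.

#### Unavoidable mismatch

Let $\phi_r$ be the dilution rate in environment $r$, and let $\eta_r$ be the rate constant of its winner. Define the joint distribution

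$$\pi_{r,y}\propto p_{r,y}\,\phi_r/\eta_r . \tag{2}$$

The main result of Ref. [2] gives the average productivity as

$$\langle\mathcal P\rangle=\mathscr P_0+\Omega\big[I_\pi(R;Y)-D(\pi\Vert q)\big],\qquad D(\pi\Vert q):=\sum_{r,y}\pi_{r,y}\ln\frac{\pi_{r|y}}{q_{r|y}} . \tag{3}$$

Here $\mathscr P_0$ is the best productivity without side information, and $\Omega>0$ converts nats into productivity. Because Eq. (1) conserves mass, neither quantity depends on $K$.

We study the smallest mismatch that a network can reach,

$$\Delta(\pi):=\inf_{\mathcal S,K}D(\pi\Vert q). \tag{4}$$

We write $\Delta_{\rm eq}(\pi)$ for the same infimum over networks with detailed balance. Fast equilibration to $\pi_R$ shows that $\Delta\le\Delta_{\rm eq}\le I_\pi(R;Y)$.

#### First-order networks cannot invert

All proofs are in the Methods. For a set $B$, we write $P_t(y,B)=\sum_{z\in B}P_t(y,z)$.

**Theorem 1.** *Let $K$ be an irreducible first-order network with stationary distribution $b$. For every $t\ge0$, every species $y$ and every set $B$ not containing $y$,*

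$$P_t(y,B)\le1-\prod_{z\in B}\frac{b_y}{b_y+b_z}. \tag{5}$$

*Consequently, every first-order network, irreducible or not, satisfies*

$$P_t(y,r)+P_t(r,y)\le1\qquad(r\ne y). \tag{6}$$

Detailed balance is not assumed. Equation (5) and its proof adapt an invariant that Gollin et al. [10] found for repeated averaging between equal containers.

Theorem 1 settles the case of two environments. With the correlation coefficient $c=p_{1,1}-p_1^2$ of Ref. [2], we obtain

$$\Delta(\pi)=\Delta_{\rm eq}(\pi)=\begin{cases}0,&c\ge0,\\ I_\pi(R;Y),&c\le0,\end{cases}\qquad(n=2). \tag{7}$$

Both values are approached by the single reaction $1\rightleftharpoons2$. Intermediates, delay lines and driven cycles add nothing to it.

#### Sharp universal bounds

With many environments, the side information can be as large as $\ln n$. The part that is out of reach nevertheless stays bounded.

Two families of environments are extremal. Take a $d$-regular graph on $V$ with no cycles of length three or four, and let $\phi_r/\eta_r$ be constant, so that $\pi=p$.

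- In the *undirected walk*, the environment moves to a uniformly chosen neighbor.
- In the *directed walk*, $d$ is even and the edges are oriented so that $d/2$ enter and $d/2$ leave each vertex. The environment follows a uniformly chosen outgoing edge.

Both walks have the uniform marginal. Such graphs exist with arbitrarily large even degree, for example the incidence graphs of projective planes of odd prime order. An Euler tour provides the orientation.

**Theorem 2.**

*(a) For every environment process as in the Setup, $\Delta(\pi)\le1$ and $\Delta_{\rm eq}(\pi)\le1+\ln2$. If $p_{r,y}=p_{y,r}$ for all $r,y$, then $\Delta_{\rm eq}(\pi)\le1$. These bounds need no auxiliary species.*

*(b) As $d\to\infty$, uniformly over the graphs above, $\Delta(\pi)\to1$ for the undirected walk and $\Delta_{\rm eq}(\pi)\to1+\ln2$ for the directed walk.*

*In particular,*

$$\sup_{n,\pi}\Delta(\pi)=1,\qquad \sup_{n,\pi}\Delta_{\rm eq}(\pi)=1+\ln2 .$$

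By Eq. (3), some first-order network therefore always gains at least $\Omega\,[I_\pi(R;Y)-1]$ over the memoryless optimum. The network that does so converts $y$ into $r$ at rate $\pi_{r|y}$, so each molecule attempts one exchange per inactive phase on average. It resembles the switching rates that mirror the environment in the work of Kussell and Leibler [11].

#### Why the loss is one nat

In the network just described, a molecule makes exactly one exchange with probability $1/e$. One might hope to do better by using chains of auxiliary species as timers. The difficulty is that every winner is both a source and a destination. If it empties quickly as a source, it also loses quickly what it receives.

The next theorem shows that this conflict cannot be avoided on graphs without short cycles.

**Theorem 3.** *For every $\xi>0$ there is a constant $A(\xi)$ with the following property. Let $K$ be any irreducible first-order network, with stationary distribution $b$. Take any graph on $n$ of its species with no cycles of length three or four. After deleting at most $A(\xi)\,n$ ordered adjacent pairs, the remaining ordered adjacent pairs satisfy*

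$$\sum_{(y,r)}\sqrt{\frac{b_y}{b_r}}\;P_1(y,r)\le\Big(\frac1e+\xi\Big)n . \tag{8}$$

The constant $A(\xi)$ does not depend on the graph, the rates or the number of auxiliary species. When the degree is large, the deleted pairs are a vanishing fraction of all adjacent pairs.

Under detailed balance, the summand in Eq. (8) is symmetric in $y$ and $r$. For the directed walk, half of the sum is then spent on transitions that the environment never makes. This accounts for the extra $\ln2$.

#### Bimolecular exchange

The first-order assumption is essential.

**Proposition 4.** *If irreversible catalytic reactions $i+C\to r+C$ are also allowed, with mass-action kinetics and constant rate coefficients, then for every $\pi$ the mismatch can be made arbitrarily small.*

Richer chemistry can thus exploit anticorrelations, as Ref. [2] anticipated. Theorem 1 shows that adding dimensions to a linear network is not enough.

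### Application to the photocatalytic system

In the photocatalytic model of Ref. [2], the hexamer (index 6) wins in weak light $w$, and the trimer (index 3) wins in strong light $s$. That model differs from our Setup in one respect: leftover reactant is rapidly converted into hexamer at the start of each inactive phase. Exchange therefore begins from pure hexamer after $w$, and from a mixture with some hexamer fraction $\theta$ after $s$.

Keep this initial step, but replace the exchange reaction by any first-order network. Equation (6) gives

$$q_{6|s}=\theta P_1(6,6)+(1-\theta)P_1(3,6)\le1-P_1(6,3)=1-q_{3|w}.$$

This inequality is all that the lower bound in Eq. (7) requires. Hence $\langle\mathcal P\rangle\le\mathscr P_0$ whenever $c\le0$, for every such network.

The anticorrelated example of Ref. [2] has $p_w=0.65$, $c=-0.1225$, and winning rate constants $2.88$ and $11.2$. These values give $I_\pi(R;Y)\approx0.085$ nats. No set of first-order intermediates recovers any of it.

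## Discussion

We found the worst-case price of placing bets with first-order exchange. When side information is plentiful, a very simple network uses nearly all of it. When side information is scarce, all of it may be lost, as for two alternating environments. Driving improves the worst-case guarantee by exactly one bit.

Equation (6) also gives an experimental test. Prepare each of two species in pure form, wait for the same time, and add the two converted fractions. A sum above one excludes every first-order mechanism with constant rates, whatever its unobserved intermediates.

Theorem 3 is related to Kingman's theory of regenerative phenomena [12], which supplies our description of returns to a single state. The constant $1/e$ also appears there, in Davidson's problem of how far a return probability can rebound after a dip (see Ref. [13]). That problem concerns one diagonal entry of $P_t$, whereas Theorem 3 constrains many off-diagonal entries jointly. Our proof does not rely on that problem.

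Our results have several limits. They inherit the steady-state approximation behind Eq. (3). They assume a single winner per environment, so they do not cover neutral variants that carry extra memory through an active phase. Our constant $A(\xi)$ is extremely large, so Theorem 2(b) says little about moderate degrees. Finally, we have not determined $\Delta(\pi)$ for each individual $\pi$ when $n\ge3$.

## Methods

We regard $K$ as the generator of a Markov chain. Given a positive stationary distribution $b$, the time reversal of a kernel $F$ is $F^\dagger(r,y):=b_yF(y,r)/b_r$.

### Derivation of main results

#### The no-inverter inequality, Theorem 1

Fix $y$. For $B\subseteq\mathcal S\setminus\{y\}$, put $\psi(B)=\prod_{z\in B}b_y/(b_y+b_z)$. Consider the polytope of probability vectors $x$ that satisfy $x(B)\le1-\psi(B)$ for all such $B$. It contains the point mass at $y$, so it suffices to show that Eq. (1) preserves it.

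By Nagumo's criterion [14], a polytope is invariant under a linear flow if, at each of its points, no tight constraint has an outward derivative. The constraints that define probability vectors are preserved. Suppose then that $x(B)=1-\psi(B)$. The other constraints give

$$\begin{aligned}
x_z&\ge\psi(B\setminus\{z\})-\psi(B)=\psi(B)\,b_z/b_y &&(z\in B),\\
x_z&\le\psi(B)-\psi(B\cup\{z\})\le\psi(B)\,b_z/b_y &&(z\notin B,\ z\ne y),\\
x_y&\le1-x(B)=\psi(B).
\end{aligned}$$

Thus $x_z/b_z$ is at least $\psi(B)/b_y$ inside $B$, and at most this value outside. It follows that

$$\frac{d}{dt}x(B)\le\frac{\psi(B)}{b_y}\sum_{i\notin B,\;j\in B}(b_iK_{ij}-b_jK_{ji})=0,$$

where the equality is stationarity. This proves Eq. (5).

Taking $B=\{r\}$ gives $P_t(y,r)\le b_r/(b_y+b_r)$. Adding the same bound with $y$ and $r$ exchanged gives Eq. (6). Reducible networks are limits of irreducible ones. ∎

#### Two environments, Eq. (7)

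Put $u=q_{2|1}$ and $v=q_{1|2}$, so that $u+v\le1$. Raising $q_{1|1}$ to $1-u$ and $q_{2|2}$ to $1-v$ cannot increase the mismatch. Call the resulting value $D(u,v)$.

This function is convex and vanishes at $(u^*,v^*)=(\pi_{2|1},\pi_{1|2})$. The number $1-u^*-v^*$ has the sign of $\det\pi$. By Eq. (2), this is the sign of $\det p=c$.

The reaction $1\rightleftharpoons2$ obeys detailed balance and realizes all $u,v>0$ with $u+v<1$. If $c\ge0$, it can therefore approach $(u^*,v^*)$.

If $c\le0$, the segment from $(u,v)$ to $(u^*,v^*)$ meets the line $u+v=1$. By convexity, the mismatch at the meeting point is at most $D(u,v)$. On that line the strategy does not depend on $y$, so its mismatch is at least $I_\pi(R;Y)$. Equilibration to $\pi_R$ approaches this value. ∎

#### Upper bounds, Theorem 2(a)

Let $\Pi(y,r)=\pi_{r|y}$, and let $\mathbb 1$ be the identity matrix. The standard continuous-time version of this chain, $K=\Pi-\mathbb 1$, satisfies

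$$e^K=e^{-1}\sum_{k\ge0}\Pi^k/k!\ \ge\ \Pi/e$$

entrywise. Hence $D(\pi\Vert q)\le1$.

The matrix $\Pi$ has the same support as the transition matrix of $p$, which has a positive stationary distribution. All states of $\Pi$ are therefore recurrent, and $\Pi$ also has a positive stationary distribution $b$. The additive reversibilization [15], $K=(\Pi+\Pi^\dagger)/2-\mathbb 1$, obeys detailed balance and satisfies $e^K\ge\Pi/(2e)$. Hence $\Delta_{\rm eq}\le1+\ln2$.

If $p$ is symmetric, then $\Pi$ already obeys detailed balance, with $b_y\propto(\phi_y/\eta_y)\sum_rp_{r,y}\phi_r/\eta_r$. ∎

#### Lower bounds, Theorem 2(b), from Theorem 3

By continuity we may assume that $K$ is irreducible. Indeed, adding small rates proportional to $b_j$ to all reactions $i\to j$ preserves detailed balance.

Put $T(y,r)=\sqrt{b_y/b_r}\,P_1(y,r)$. Since $T(y,r)^2=P_1(y,r)P_1^\dagger(r,y)$, the Cauchy–Schwarz inequality gives $\sum_{y,r\in V}T(y,r)\le n$.

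Theorem 3 deletes a fraction $\vartheta\le A(\xi)/d$ of the $nd$ ordered adjacent pairs. Apply Jensen's inequality separately to the remaining and the deleted pairs:

$$\frac1{nd}\sum_{y\sim r}\ln\big[d\,T(y,r)\big]\le(1-\vartheta)\ln\frac{e^{-1}+\xi}{1-\vartheta}+\vartheta\ln\frac1\vartheta . \tag{9}$$

Letting $d\to\infty$ and then $\xi\to0$ shows that the left side is at most $-1+o(1)$, uniformly in the graph and the network.

For both walks the two marginals of $\pi$ agree, so $\sum\pi_{r,y}\ln(b_y/b_r)=0$. We may therefore replace $q_{r|y}$ by $T(y,r)$ in the mismatch.

For the undirected walk, $\pi_{r|y}=1/d$ on adjacent pairs, and the mismatch is minus the left side of Eq. (9). For the directed walk, $\pi_{r|y}=2/d$ on oriented edges. Under detailed balance $T$ is symmetric, so the mismatch is $\ln2$ minus the left side of Eq. (9). Together with part (a), this gives both limits. ∎

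### Returns to a single species

Fix $\varepsilon\in(0,1/10)$ and an irreducible network. We kill the chain at rate $\varepsilon$ and call the killed chain $Z_t$. Its kernel is $Q_t=e^{-\varepsilon t}P_t$, with $Q_t=0$ for $t<0$.

While the chain sits at $y$, excursions of duration $x$ begin at a rate $\nu_y(dx)$. Killing, whether at $y$ or elsewhere, counts as an excursion of infinite duration. Thus $\nu_y$ is a finite measure on $(0,\infty]$. Define

$$\bar\nu_y(t)=\nu_y((t,\infty]),\quad \alpha_y=\nu_y(\{\infty\})\ge\varepsilon,\quad m_y(t)=\int_0^t\bar\nu_y(s)\,ds,\quad f_y(t)=Q_t(y,y).$$

Reversing a closed path preserves its weight, so these quantities are the same for $Q^\dagger$.

Let $\tau_\ell$ be the time at which the chain started at $y$ has spent total time $\ell$ there, taken right-continuous in $\ell$. Then $\tau_\ell-\ell$ is a compound Poisson process with intensity $\nu_y$, and $f_y(t)\,dt=\int_0^\infty\Pr(\tau_\ell\in dt)\,d\ell$.

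The first lemma collects standard renewal estimates [12]. Part (a) is Bloomfield's inequality [16].

**Lemma 1.** *For $t>0$:*

*(a) $f_y(t)\ge e^{-m_y(t)}$;*

*(b) $\int_0^tf_y(s)\,ds\le\min\{2t/m_y(t),\,1/\bar\nu_y(t)\}$;*

*(c) $1+m_y(1)\le2\alpha_y/\varepsilon$.*

*Proof.* We drop the index $y$.

(a) Balancing departures and returns gives

$$f'(t)=-\bar\nu(t)f(t)+\int_{(0,t]}[f(t-x)-f(t)]\,\nu(dx).$$

The integral is nonnegative whenever $f(t)$ equals its running minimum $f_*(t)$. Hence the Lipschitz function $f_*$ satisfies $f_*'\ge-\bar\nu f_*$ almost everywhere. Integrating gives (a).

(b) Decomposing at the last exit from $y$ gives $1=f(t)+\int_0^tf(s)\bar\nu(t-s)\,ds$. Since $\bar\nu$ is nonincreasing, the second bound follows. Integrating this identity over $[0,2t]$ gives the first.

(c) Let $\nu^0$ be the excursion measure without killing. Then $\nu(dx)=e^{-\varepsilon x}\nu^0(dx)$ for finite $x$, and $\alpha=\varepsilon+\int(1-e^{-\varepsilon x})\,\nu^0(dx)$. The inequality $\varepsilon xe^{-\varepsilon x}\le1-e^{-\varepsilon x}$ gives $1+\int_{x<\infty}x\,\nu(dx)\le\alpha/\varepsilon$. Therefore $1+m(1)\le\alpha/\varepsilon+\alpha$. ∎

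The next lemma says that many returns to the starting point blur any sharply timed arrival.

**Lemma 2.** *Let $g(t)=Q_t(y,B)$ for some set $B$. Suppose that $g$ has average at most $\beta$ on every interval of length $u$ in $[0,\infty)$. Then, for every integer $k\ge1$,*

$$g(1)\le\beta+e^{m_y(u)}k^{-1/2}+4ku\,\alpha_y/\varepsilon .$$

*Proof.* We may assume $u\le1/2$, since otherwise the last term exceeds one. Let $W_\ell$ be the conditional probability of $Z_1\in B$ given the path up to $\tau_\ell$. This is a martingale with values in $[0,1]$ and $W_0=g(1)$. When $\tau_\ell\le1$, it equals $g(1-\tau_\ell)$.

Its increments over $k$ consecutive intervals of length $u$ are orthogonal, so one of them has mean square at most $1/k$. Hence there is a deterministic $\ell\le ku$ such that

$$\mathbb E\,|W_{\ell+h}-W_\ell|\le k^{-1/2}\qquad(0\le h\le u).$$

Condition on the path up to $\tau_\ell$, and suppose that $t:=1-\tau_\ell\ge1/2$. Keep only those $h$ with $\tau_{\ell+h}-\tau_\ell\le u$, which forces $h\le u$. By Lemma 1(a), the conditional mean of $\int_0^u|W_{\ell+h}-W_\ell|\,dh$ is then at least

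$$\int_0^uf_y(s)\,|g(t-s)-g(t)|\,ds\ \ge\ e^{-m_y(u)}\,u\,(W_\ell-\beta).$$

Taking expectations gives

$$g(1)=\mathbb EW_\ell\le\beta+e^{m_y(u)}k^{-1/2}+\Pr(\tau_\ell>1/2).$$

Finally, $\Pr(\tau_\ell>1/2)\le2\,\mathbb E\min\{\tau_\ell,1\}\le2\ell\,[1+m_y(1)]$, and Lemma 1(c) applies. ∎

Now designate some class of finite excursions from a state as *loops*, and let $a$ be the total rate of all other excursions. The *run* is the initial part of the path, up to the start of the first excursion that is not a loop. Let $\tilde f(s)$ be the probability of being at the starting state at time $s$ with the run still in progress. The duration of the run has density $a\tilde f$.

The following lemma is the source of the constant $1/e$.

**Lemma 3.** *Any two runs, with data $(a,\tilde f)$ and $(a',\tilde g)$, satisfy*

$$(\tilde f*\tilde g)(t)\le\frac1{e\sqrt{aa'}}\qquad\text{for all }t\ge0 .$$

*Proof.* Take two independent processes that perform only the respective loops. Let $\mathcal Z$ and $\mathcal Z'$ be the sets of times that they spend at their starting states. Then $\tilde f(s)=\mathbb E[e^{-a|\mathcal Z\cap[0,s]|};\,s\in\mathcal Z]$, and similarly for $\tilde g$.

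Put $O=\{s\in[0,t]:s\in\mathcal Z,\ t-s\in\mathcal Z'\}$, $L=|O|$ and $v(s)=|O\cap[0,s]|$. Then

$$|\mathcal Z\cap[0,s]|\ge v(s),\qquad|\mathcal Z'\cap[0,t-s]|\ge L-v(s).$$

Changing variables from $s\in O$ to $v$ gives

$$(\tilde f*\tilde g)(t)\le\mathbb E\,\Psi(L),\qquad\Psi(L):=\int_0^Le^{-av-a'(L-v)}\,dv .$$

We have $d\Psi/dL=e^{-aL}-a'\Psi=e^{-a'L}-a\Psi$. At the maximum of $\Psi$, it follows that $aa'\Psi^2=e^{-(a+a')L}$ and $L=\ln(a/a')/(a-a')$, with $L=1/a$ if $a=a'$. The logarithmic mean is at most the arithmetic mean, so $(a+a')L\ge2$. ∎

### Proof of Theorem 3

Let $V$ be the vertex set of the graph. Consider a part $F$ of the kernel, meaning a function on $V\times V$ with $0\le F\le Q_1$. Its contribution to the weighted sum obeys

$$\sum_{y,r}\sqrt{b_y/b_r}\,F(y,r)\le\Big(\sum F\Big)^{1/2}\Big(\sum F^\dagger\Big)^{1/2}. \tag{10}$$

Both sums on the right are at most $n$. We call $F$ *negligible* if one of them is at most $8\varepsilon n$. A negligible part contributes at most $\sqrt{8\varepsilon}\,n$, and we will discard eight such parts.

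**Timescales and constants.** Define $w_y$ by $m_y(w_y)=1/\varepsilon$. Concavity of $m_y$ and Lemma 1 give, for $s\ge1$,

$$m_y(sw_y)\le\frac s\varepsilon,\qquad\alpha_y\le\bar\nu_y(w_y)\le\frac1{\varepsilon w_y},\qquad e^{-1/\varepsilon}w_y\le\int_0^{w_y}f_y\le2\varepsilon w_y . \tag{11}$$

For $s\ge1$, let $k(s)=\lceil e^{2s/\varepsilon}/\varepsilon^2\rceil$ and $\chi(s)=\varepsilon^2/(4k(s))$. The following constants depend only on $\varepsilon$:

$$M=\frac1{\varepsilon\chi(1)},\qquad\chi_0=\frac{\chi(M)}M,\qquad N=\frac2{\varepsilon^2\chi_0},\qquad\Gamma=4M^2N,$$

$$J=\Big\lceil\frac{\ln(1/(\varepsilon\chi_0))}{\varepsilon\ln(1+\varepsilon)}\Big\rceil,\qquad\delta=\frac{\varepsilon e^{-1/\varepsilon}}{M^2}.$$

**Step 1: the deleted pairs.** Let $\mathcal N[y]$ consist of $y$ and its neighbors. Fix $r$. Since there are no cycles of length three or four, the sets $\mathcal N[y]\setminus\{r\}$ are disjoint as $y$ ranges over the neighbors of $r$. The inequality

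$$\int_0^{\Gamma^Jw_r}(Q_t+Q_t^\dagger)\big(r,\mathcal N[y]\setminus\{r\}\big)\,dt\le\delta w_r \tag{12}$$

therefore fails for at most $2\Gamma^J/\delta$ neighbors $y$. Whenever it fails, delete both $(y,r)$ and $(r,y)$. This removes at most $An$ ordered pairs, where $A=4\Gamma^J/\delta$.

From now on, "pair" means an ordered adjacent pair that was not deleted. Equation (12) holds for both orderings of each pair.

**Step 2: comparable timescales.** Fix $y$ and $s\ge1$, and put $u=\min\{sw_y,\chi(s)/\alpha_y\}$. Let $B$ be the set of $r$ such that $(y,r)$ is a pair and $w_r\le u$. Starting from $r\in B$, the expected time spent in $B$ during $[0,w_r]$ is at most $3\varepsilon w_r$, by Eqs. (11) and (12).

Take any time interval of length $u$. At the first visit to $B$ in it, say to $r$, open a block of length $w_r$. When that block ends, wait for the next visit in the interval and repeat. The blocks cover all visits in the interval and have total length at most $2u$. By the strong Markov property, the expected time in $B$ during the interval is at most $6\varepsilon u$.

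Lemma 2 with $k=k(s)$ now gives $Q_1(y,B)\le8\varepsilon$. Hence the pairs with

$$w_r\le\min\{sw_y,\chi(s)/\alpha_y\}$$

form a negligible part. Applying the argument to $Q^\dagger$ shows the same for the pairs that satisfy this condition with $y$ and $r$ exchanged. Discard both kinds of pairs, for $s=1$ and for $s=M$.

By Eq. (11), $\chi(1)/\alpha_y\ge w_y/M$. The case $s=1$ thus leaves only pairs with $1/M<w_r/w_y<M$. For these, the case $s=M$ forces $w_r>\chi(M)/\alpha_y$ and $w_y>\chi(M)/\alpha_r$. All surviving pairs therefore satisfy

$$1/M<w_r/w_y<M,\qquad\alpha_yw_y>\chi_0,\qquad\alpha_rw_r>\chi_0 . \tag{13}$$

**Step 3: a common gap in excursion durations.** Suppose $\alpha_yw_y>\chi_0$. The numbers $w_y\bar\nu_y(\Gamma^jw_y)$, for $j=0,\dots,J$, are nonincreasing and lie in $[\chi_0,1/\varepsilon]$. They can fall by a factor greater than $1+\varepsilon$ at no more than $\varepsilon J$ steps.

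Hence there is a $j<J$ such that at most $\varepsilon n$ of these vertices have such a fall between $j$ and $j+1$. The pairs that begin at one of those vertices are negligible, and so are the pairs that end at one. Discard them, and call the remaining pairs *retained*.

Put $\rho=\Gamma^j$ and $a_y=\bar\nu_y(\rho w_y)$. Both ends of every retained pair satisfy

$$\chi_0\le a_yw_y\le1/\varepsilon,\qquad a_y\le(1+\varepsilon)\,\bar\nu_y(\Gamma\rho w_y). \tag{14}$$

Call an excursion from $y$ *short* if it lasts at most $\rho w_y$. Let $\sigma_y$ be the duration of the run whose loops are the short excursions, and put $U_y=N\rho w_y$. Equations (11) and (14) give

$$\mathbb E\sigma_y\le\frac{1+m_y(\rho w_y)}{a_y}\le\frac{2\rho w_y}{\varepsilon\chi_0}=\varepsilon U_y,\qquad\text{so}\qquad\Pr(\sigma_y>U_y)\le\varepsilon . \tag{15}$$

**Step 4: the bound for one pair.** Fix a retained pair $(y,r)$. At $y$, take as loops the short excursions that avoid $r$. At $r$, take as loops the short excursions that avoid $y$. Denote the data of these two runs by $(\tilde a_y,\tilde f_y)$ and $(\tilde a_r,\tilde f_r)$. We first show that

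$$\tilde a_y\le\frac{a_y}{1-2\varepsilon},\qquad\tilde a_r\le\frac{a_r}{1-2\varepsilon}. \tag{16}$$

With probability $1-a_y/\tilde a_y$, the first excursion from $y$ that is not a loop is short and visits $r$. In that event, $r$ is hit before $\sigma_y$.

On the other hand, $U_y+w_r\le\Gamma^Jw_y$. Equation (11), and Eq. (12) with $y$ and $r$ exchanged, give

$$\Pr\nolimits_y(\text{hit }r\text{ by time }U_y)\;e^{-1/\varepsilon}w_r\le\int_0^{U_y+w_r}Q_t(y,r)\,dt\le\delta w_y .$$

This hitting probability is therefore at most $\varepsilon$. With Eq. (15), we get $1-a_y/\tilde a_y\le2\varepsilon$. The argument for $r$ is the same, which proves Eq. (16).

Next, split each path from $y$ to $r$ into its initial run at $y$, a *core*, and its final run at $r$. The final run is the initial run of the reversed path. The two runs do not overlap, because the first avoids $r$ and the second begins there.

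The core starts with a jump out of $y$ and ends with a jump into $r$, possibly the same jump. Its only other constraint is that it neither begins with a loop at $y$ nor ends with a loop at $r$. Conversely, joining any such core to two runs gives a path with exactly this decomposition. Path weights are products of jump rates and holding factors, so

$$Q_t(y,r)=\int_{[0,t]}h(t-x)\,\omega(dx),\qquad h=\tilde f_y*\tilde f_r, \tag{17}$$

where $\omega\ge0$ is the measure of cores by duration.

Put $U=U_y+U_r$. At $t=1$, a path whose core is shorter than $1-U$ has an initial run longer than $U_y$ or a final run longer than $U_r$. The first event implies $\sigma_y>U_y$. Its probability, summed over endpoints $r$, is at most $\varepsilon$ by Eq. (15), so these paths form a negligible part. The second event is negligible by time reversal. Discard both parts.

Let $F(y,r)$ be the contribution of cores with duration in $[1-U,1]$, and define

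$$G(y,r)=\int_{1-U}^{1+U}Q_t(y,r)\,dt .$$

The function $\tilde a_y\tilde a_rh$ is the density of a sum of two independent run durations. By Eq. (15), it has mass at least $1-2\varepsilon$ on $[0,U]$. Equation (17) and Lemma 3 thus give

$$G(y,r)\ge\frac{(1-2\varepsilon)\,\omega([1-U,1])}{\tilde a_y\tilde a_r},\qquad F(y,r)\le\frac{\omega([1-U,1])}{e\sqrt{\tilde a_y\tilde a_r}} .$$

Combining these with Eq. (16), we obtain

$$F(y,r)\le\frac{\sqrt{a_ya_r}\;G(y,r)}{e\,(1-2\varepsilon)^2}. \tag{18}$$

**Step 5: summing over pairs.** Fix $y$, and let $B$ be the set of $r$ such that $(y,r)$ is retained. By Eq. (13), the time windows in all the corresponding $G(y,r)$ lie in one interval of length $4MU_y$. This length is at most $\Gamma\rho w_z$ for every $z\in B$.

Restarting the chain at its first visit to $B$ in that interval gives

$$\sum_{r\in B}a_rG(y,r)\le\max_{z\in B}\sum_{r\in B}a_r\int_0^{\Gamma\rho w_z}Q_t(z,r)\,dt .$$

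The term $r=z$ is at most $1+\varepsilon$, by Lemma 1(b) and Eq. (14). For the other terms we have $a_r\le M^2/(\varepsilon w_z)$, so Eq. (12) bounds their total by $\delta M^2/\varepsilon\le\varepsilon$.

The same argument applies to $Q^\dagger$. With sums restricted to retained pairs, we have, for each fixed $y$ and each fixed $r$ respectively,

$$\sum_ra_rG(y,r)\le1+2\varepsilon,\qquad\sum_ya_y\frac{b_y}{b_r}G(y,r)\le1+2\varepsilon .$$

By the Cauchy–Schwarz inequality,

$$\sum_{(y,r)\text{ retained}}\sqrt{b_y/b_r}\,\sqrt{a_ya_r}\;G(y,r)\le(1+2\varepsilon)\,n .$$

Now use Eq. (18), add back the eight negligible parts, and recall that $P_1=e^\varepsilon Q_1$. The sum in Eq. (8), over all pairs not deleted in Step 1, is at most

$$e^\varepsilon\Big[\frac{1+2\varepsilon}{e\,(1-2\varepsilon)^2}+8\sqrt{8\varepsilon}\Big]\,n .$$

For small enough $\varepsilon$, depending only on $\xi$, this is at most $(e^{-1}+\xi)n$. ∎

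### Bimolecular networks, Proposition 4

We use a clock reaction, in which each winner slowly produces a trace catalyst that triggers its own conversion. Let $X_i^*>0$ be the replicator concentration at the end of environment $i$. Fix an integer $m\ge1$, and put $\Theta_i=\min\{m,-\ln\pi_{i|i}\}$.

For each winner $i$ with $\pi_{i|i}<1$, add a chain $i\to C_{i,1}\to\dots\to C_{i,m}$ with all rates equal to $\zeta$. For each $r\ne i$, add the reaction $i+C_{i,m}\to r+C_{i,m}$ with rate coefficient

$$\frac{(m+1)!\,\Theta_i}{\zeta^mX_i^*}\cdot\frac{\pi_{r|i}}{1-\pi_{i|i}} .$$

Rescale the concentration of $C_{i,j}$ by $\zeta^{-j}$. The rate equations are then polynomial in $\zeta$, so their solutions on $[0,1]$ converge as $\zeta\to0$. In this limit the catalysts carry no mass. The per-capita conversion rate of species $i$, integrated up to time $t$, is

$$\Lambda_i(t)=(m+1)\,\Theta_i\int_0^t(t-s)^m\,\frac{x_i(s)}{X_i^*}\,ds .$$

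Start from pure $y$. Since $x_y\le X_y^*$, the fraction of mass that has left $y$ by time $s$ is at most $\Lambda_y(s)\le ms^{m+1}$. We also have

$$(m+1)\int_0^1(1-s)^ms^{m+1}\,ds=\binom{2m+2}{m+1}^{-1},$$

which decays exponentially in $m$. As $m\to\infty$, it follows that $\Lambda_y(1)-\Theta_y\to0$ and that $\Lambda_i(1)\to0$ for all $i\ne y$.

In this limit, a fraction $\pi_{y|y}$ of the mass is never converted. The rest is converted exactly once, with a share $\pi_{r|y}/(1-\pi_{y|y})$ going to $r$. Thus $q_{r|y}\to\pi_{r|y}$ for all $r$ and $y$, and the mismatch tends to zero. ∎
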